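\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs,amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bHhat}{\hat{\mathbf{H}}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
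\newtheorem{definition}{Definition}

\title{Fair Sparse Regression with Clustering:\\ A Short Proof of Exact Recovery Without Invexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the recovery theorem of Barik and Honorio for sparse regression with a hidden binary bias. The theorem says that, given $\Omega(s^3\log d)$ samples, the true labels and the oracle LASSO satisfy the KKT conditions of a non-convex semidefinite relaxation and form its unique global minimizer. We obtain the KKT conditions from a sum-of-squares identity and a comparison with the population LASSO. We obtain global optimality by folding the two label values onto each other with a Lipschitz map. This replaces the original appeal to invexity, which is not valid. The theorem is false under its printed side conditions, so we correct them and show by counterexamples that none of the corrections can be dropped. The witness, the conclusions, the sample complexity and the success probability $1-\calO(1/n)$ are unchanged.
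\end{abstract}

\section{Introduction}
\label{sec:intro}

Data used for decisions about people may favor one group over another without recording who belongs to which group. Barik and Honorio~\cite{BH21} model this by a sparse linear regression in which each response is shifted up or down according to a hidden sign. They relax the joint estimation of signs and coefficients to a non-convex program with a semidefinite variable. Their main result \cite[Theorem~1]{BH21} exhibits primal and dual variables that satisfy the Karush--Kuhn--Tucker (KKT) conditions, and asserts that the primal variables are the unique global minimizer.

Related models have been studied under other names. Ma and Huang~\cite{MH17} consider regression with latent group intercepts and show that the oracle estimator is a local minimizer of a fusion objective. St\"adler, B\"uhlmann and van de Geer~\cite{SBG10} analyze $\ell_1$-penalized mixtures of regressions. With the signs eliminated, the loss becomes the amplitude loss of phase retrieval, for which error bounds under Gaussian designs appear in~\cite{HX19}; see~\cite{HSX22} for the affine problem. The only argument we know for the theorem itself is that of~\cite{BH21}, whose scheme is reused for mixed regression in~\cite{BH22}. It runs through eleven lemmas. Table~\ref{tab:compare} shows what replaces its main steps.

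\begin{table}[ht]
\centering
\caption{\label{tab:compare}The two arguments, step by step.}
\begin{tabular}{p{3.2cm}p{6.2cm}p{5.6cm}}
\toprule
Step & Barik and Honorio~\cite{BH21} & This paper\\
\midrule
Stationarity & Spectral concentration, perturbation of the inverse, sample incoherence & Population incoherence and one remainder vector\\
Slackness and dual feasibility & Eigenvector computation, Schur complement, inertia formula & A sum of squares\\
Global optimality, uniqueness & Invexity (does not apply) & Two scalar inequalities for the loss\\
\bottomrule
\end{tabular}
\end{table}

The printed theorem cannot be proved verbatim. It allows every $\lambda_n\ge\frac{128\rho k}{\alpha}\frac{\sqrt{\log d}}{n}$ and every ratio of bias to noise, and it fails when $\lambda_n$ is that small, when $\lambda_n$ is large, and when the bias is small. Moreover, the step from the KKT conditions to global optimality relies on Hanson's theorem~\cite{Han81}. That theorem needs the constraints to be invex with the same kernel as the objective (see also \cite[Section~2.3]{Nis25}), whereas \cite{BH21} checks only the objective. The relaxation does have non-optimal KKT points, and the witness can be one of them.

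Our tools are mostly classical. The primal-dual witness method is due to Wainwright~\cite{Wai09}. Laplacian dual certificates are familiar from synchronization and community detection~\cite{Ban18}. Comparison with a noiseless LASSO is used in~\cite{JM13}. From van de Geer and B\"uhlmann~\cite{GB09} we take the entrywise approximation of the Gram matrix and the test function that turns incoherence into compatibility. Symmetrization and contraction over $\ell_1$-balls of growing radii follow~\cite{vdG08,SBG10}. We have not seen the folding inequality~\eqref{eq:fold} used for this problem.

\paragraph{Contribution.} The paper has three parts.
\begin{itemize}[noitemsep]
\item \textbf{A shorter verification of the KKT conditions}: We need no spectral concentration, no sample incoherence condition and no inertia formula. The side conditions for this part are no stronger than what the tail bounds in~\cite{BH21} already require.
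\item \textbf{A direct proof of global optimality}: The argument covers general sub-Gaussian designs. It does not need balanced groups, symmetric distributions or a nonsingular covariance.
\item \textbf{Counterexamples}: Each side condition that we add is necessary in some form. We do not claim that its constants or logarithmic factors are optimal.
\end{itemize}

\section{Notation and Problem Definition}
\label{sec:notation}

A random variable $V$ is \emph{$\nu$-sub-Gaussian} if $\E\exp(tV)\le\exp(t^2\nu^2/2)$ for all real $t$. Such a variable is centered, and it satisfies the standard bounds
\begin{equation}\label{eq:subg}
\E V^2\le\nu^2,\qquad \prob(|V|>t)\le2\exp\Big(-\frac{t^2}{2\nu^2}\Big)\quad(t\ge0),\qquad \E\exp\Big(\frac{V^2}{4\nu^2}\Big)\le\sqrt2 .
\end{equation}
The model of~\cite{BH21} is
\[
y=X^\T w^*+\gamma z^*+e ,
\]
with a known bias $\gamma>0$ and a hidden label $z^*\in\{-1,1\}$. For every $a\in\real^d$, the variable $a^\T X$ is $\rho\|a\|_2$-sub-Gaussian. The noise $e$ is independent of $(X,z^*)$ and $\sigma_e$-sub-Gaussian, where $\sigma_e=k/\sqrt{\log n}$. The support $S$ of $w^*\in\real^d$ has size $s$, with $1\le s<d$. We stack $n$ independent samples $(X_i,y_i,z_i^*,e_i)$ into $\bX,\by,\bz^*,\be$. Only $\bX$ and $\by$ are observed.

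We write
\[
\bH=\E(XX^\T),\qquad \bHhat=\frac1n\bX^\T\bX,\qquad A=z^*X,\qquad \epsilon=z^*e,\qquad \delta=\sqrt{\frac{\log(nd)}{n}},
\]
and $A_i,\epsilon_i$ for the samples of $A,\epsilon$. Further, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, $\eig_i$ is the $i$-th smallest eigenvalue, and $\inner{\cdot}{\cdot}$ is the trace inner product. The operator $\diag$ maps a matrix to its diagonal and a vector to a diagonal matrix. Matrices of order $n+1$ are indexed by $0,\dots,n$. A \emph{constant} depends only on $C_{\min},\alpha,\rho,k,\gamma$, where $C_{\min}$ and $\alpha$ are defined in Section~\ref{sec:assumptions}.

\section{The Optimization Problem and Its Reduction}
\label{sec:problem}

We recall the two programs of~\cite{BH21} and then eliminate the matrix variable.

\begin{definition}[Combinatorial Fair LASSO]
\begin{equation}\label{eq:comb}
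\min_{w\in\real^d,\ \bz\in\{-1,1\}^n}\ \frac1n\|\bX w+\gamma\bz-\by\|_2^2+\lambda_n\|w\|_1 .
\end{equation}
\end{definition}

\begin{definition}[Relaxed Fair LASSO, called Invex Fair LASSO in~\cite{BH21}]
\begin{equation}\label{eq:relax}
\min_{w,\bZ}\ \inner{\bM(w)}{\bZ}+\lambda_n\|w\|_1\quad\text{subject to}\quad\diag(\bZ)=\mathbf 1,\ \ \bZ\succeq0,
\end{equation}
where
\[
\bM(w)=\frac1n\begin{bmatrix}\|\bX w-\by\|_2^2&\gamma(\bX w-\by)^\T\\ \gamma(\bX w-\by)&\gamma^2\bI\end{bmatrix}.
\]
\end{definition}

\begin{lemma}\label{lem:algebra}
Fix $w\in\real^d$ and $\bz\in\{-1,1\}^n$. Put $r_i=y_i-X_i^\T w$ and $\zeta=(1,\bz)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item The minimum of $\inner{\bM(w)}{\bZ}$ over feasible $\bZ$ is $\frac1n\sum_i(|r_i|-\gamma)^2$. If $z_ir_i>0$ for all $i$, the only minimizer is $\zeta\zeta^\T$.
\item Let $\mu=-\diag(\bM(w)\zeta\zeta^\T)$ and $\Lambda=\bM(w)+\diag(\mu)$. For all $x\in\real^{n+1}$,
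\begin{equation}\label{eq:sos}
x^\T\Lambda x=\frac\gamma n\sum_{i=1}^n z_ir_i\,(x_i-z_ix_0)^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A feasible $\bZ$ is the Gram matrix of unit vectors $b_0,\dots,b_n$, and $\inner{\bM(w)}{\bZ}=\frac1n\sum_i(r_i^2-2\gamma r_i\,b_0^\T b_i+\gamma^2)$. This is smallest exactly when $b_i=\sign(r_i)b_0$ for every $i$ with $r_i\ne0$, which gives (i). The only entries of $\Lambda$ that can be nonzero are $\Lambda_{00}=\frac\gamma n\sum_iz_ir_i$, $\Lambda_{ii}=\frac\gamma nz_ir_i$ and $\Lambda_{0i}=\Lambda_{i0}=-\frac\gamma nr_i$, which gives (ii).
\end{proof}

Minimizing over $\bz$ in~\eqref{eq:comb} or over $\bZ$ in~\eqref{eq:relax} therefore leaves the same function $F$ of $w$. We compare it with the convex objective $G$ obtained by fixing $\bz=\bz^*$. With
\[
u=w-w^*,\qquad t_i=A_i^\T u ,
\]
we have $z_i^*r_i=\gamma+\epsilon_i-t_i$, and so
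\begin{align}
F(w)&=\frac1n\sum_i\min\big\{(t_i-\epsilon_i)^2,\ (t_i-\epsilon_i-2\gamma)^2\big\}+\lambda_n\|w\|_1,\label{eq:F}\\
G(w)&=\frac1n\sum_i(t_i-\epsilon_i)^2+\lambda_n\|w\|_1=F(w)+\frac{4\gamma}n\sum_i(t_i-\epsilon_i-\gamma)_+ .\label{eq:G}
\end{align}

\section{Theoretical Analysis}
\label{sec:analysis}

\subsection{KKT Conditions}

The KKT conditions for~\eqref{eq:relax}, with multipliers $\mu$ and $\Lambda$, are as follows. Here $\bz=(\bZ_{01},\dots,\bZ_{0n})$.
\begin{enumerate}[noitemsep]
\item Stationarity: $\frac2n\bX^\T(\by-\bX w-\gamma\bz)\in\lambda_n\,\partial\|w\|_1$ and $\Lambda=\bM(w)+\diag(\mu)$.
\item Complementary slackness: $\inner{\Lambda}{\bZ}=0$.
\item Dual feasibility: $\Lambda\succeq0$.
\item Primal feasibility: $\diag(\bZ)=\mathbf1$ and $\bZ\succeq0$.
\end{enumerate}
They do not imply optimality. Take $n=d=1$, $\bX=1$, $\by=\gamma$ and $0<\lambda_n<2\gamma$. By~\eqref{eq:sos}, $w=2\gamma-\lambda_n/2$ and $\bz=-1$ give a KKT point, yet $F(w)>0=F(0)$.

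\subsection{Assumptions}
\label{sec:assumptions}

The two assumptions on the design are those of~\cite{BH21}.

\begin{assumption}[Positive Definiteness]\label{as:pd}
$\eig_1(\bH_{SS})=C_{\min}>0$.
\end{assumption}
\begin{assumption}[Mutual Incoherence]\label{as:mi}
$\|\bH_{S^cS}\bH_{SS}^{-1}\|_\infty\le1-\alpha$, where $0<\alpha\le1$.
\end{assumption}

Note that $C_{\min}\le\rho^2$ by~\eqref{eq:subg}. To pass from the population to the sample we use one standard deviation bound, proved in Appendix~\ref{app:deviation}.

\begin{lemma}\label{lem:dev}
Let $(A_i,\eta_i)$ be independent copies of $(A,\eta)$, where $\E\exp(\eta^2/4\nu^2)\le\sqrt2$ and $\eta$ may depend on $A$. Let $f$ be $1$-Lipschitz with $f(0)=0$, let $r>0$, and suppose $\delta\le1/3$. With probability at least $1-2/(n^2d)$,
\[
\frac1n\sum_i\eta_if(A_i^\T u)-\E\big[\eta f(A^\T u)\big]\le12\rho\nu\delta r\qquad\text{for all }\|u\|_1\le r .
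\]
\end{lemma}

\subsection{The Primal and Dual Witnesses}

Let $\zeta^*=(1,\bz^*)$. The witness of~\cite{BH21} is
\begin{equation}\label{eq:witness}
\tw=\mathop{\arg\min}_{w_{S^c}=0}G(w),\qquad \bZ^*=\zeta^*{\zeta^*}^\T,\qquad \mu=-\diag(\bM(\tw)\bZ^*),\qquad\Lambda=\bM(\tw)+\diag(\mu).
\end{equation}

\begin{theorem}[Theorem 1 of~\cite{BH21}, with corrected side conditions]\label{thm:main}
There are constants $\tau_0,\tau_1>0$ with the following property. Suppose that Assumptions~\ref{as:pd} and~\ref{as:mi} hold, that $n\ge s^3\log d/\tau_0$, and that
\begin{equation}\label{eq:side}
\gamma\ge4k,\qquad \frac{128\rho\sigma_e}{\alpha}\sqrt{\frac{\log(nd)}{n}}\ \le\ \lambda_n\ \le\ \frac{\gamma C_{\min}}{8\rho\sqrt{s\log n}} .
\end{equation}
Then the following hold with probability $1-\calO(1/n)$, where the implied constant is absolute.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The witness~\eqref{eq:witness} is well defined and satisfies all the KKT conditions, with $\eig_2(\Lambda)>0$.
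\item If also $\E(z^*X)=0$ and $\lambda_n\le\tau_1/(s\log(2s)\sqrt{\log n})$, then $(\tw,\bZ^*)$ is the unique global minimizer of~\eqref{eq:relax}, and $(\tw,\bz^*)$ is the unique global minimizer of~\eqref{eq:comb}.
\end{enumerate}
For every $n\ge s^3\log d/\tau_0$, the lower bound on $\lambda_n$ lies below both upper bounds.
\end{theorem}

Conditions~\eqref{eq:side} are implicit in~\cite{BH21}. The failure probabilities derived there, in Appendix~F and Lemma~6, are
\[
2(d-s)\exp\Big(-\frac{n\alpha^2\lambda_n^2}{(128\rho\sigma_e)^2}\Big)\qquad\text{and}\qquad n\exp\Big(-\frac{\gamma^2}{8(\sigma_e^2+4\rho^2s\lambda_n^2/C_{\min}^2)}\Big).
\]
Asking the two exponentials to be at most $1/(nd)$ and $1/n^2$ forces all three inequalities. For $n,d\ge8$ our lower bound on $\lambda_n$ is at most $\frac{128\rho k}{\alpha}\sqrt{\log d/n}$, so it also admits the printed threshold with $\sqrt n$ in place of $n$. The condition $\E(z^*X)=0$ holds when the labels are independent of $X$. More generally it holds when $X$ is centered within each group, as is tacit in~\cite{BH21} where the group means of $y$ are computed to be $\pm\gamma$.

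\paragraph{Proof Sketch.} Primal feasibility and stationarity in $\bZ$ are built into~\eqref{eq:witness}. Three steps remain.
\begin{itemize}[noitemsep]
\item Section~\ref{sec:stat} compares $\tw$ with its population version and deduces stationarity in $w$.
\item Section~\ref{sec:dual} shows that the weights in~\eqref{eq:sos} are positive, which completes (a).
\item Section~\ref{sec:global} shows that $F(w)>F(\tw)$ for $w\ne\tw$, first near $w^*$ and then far from it.
\end{itemize}

The sample size enters only through $s^{3/2}\delta$. With $x=n/s^3\ge\log d/\tau_0$ we have $s^3\delta^2\le(\log x)/x+4\tau_0$. By choosing $\tau_0$ small we may thus assume that $s^{3/2}\delta$ is below any given constant. This proves the last sentence of the theorem, since $\log(2s)\le2\sqrt s$. It also lets us assume that $n$ is large, $s\le n$, $\delta\le1/3$, and
\begin{equation}\label{eq:kappa}
\kappa:=\frac{12\rho^2s\delta}{C_{\min}}\le\frac{\alpha}{64\sqrt s}.
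\end{equation}

Below, \emph{with high probability} means with probability $1-\calO(1/n)$, and the hypotheses of Theorem~\ref{thm:main} are in force. Apply Lemma~\ref{lem:dev} with $f(t)=t$ and each of $\eta=\epsilon$, $\eta=z^*X_j$ ($1\le j\le d$, with $X_j$ the $j$-th coordinate of $X$). With high probability,
\begin{equation}\label{eq:E1}
\|\tfrac1n\bX^\T\be\|_\infty\le12\rho\sigma_e\delta,\qquad\max_{j,l}|\bHhat_{jl}-\bH_{jl}|\le12\rho^2\delta .
\end{equation}
By~\eqref{eq:subg}, $\gamma\ge4k$ and a union bound, with high probability
\begin{equation}\label{eq:E2}
\|\be\|_\infty\le\gamma/2,\qquad \max_{i\le n,\ j\in S}|\bX_{ij}|\le B:=3\rho\sqrt{\log n}.
\end{equation}
We work on these two events from now on.

\subsection{Verifying Stationarity}
\label{sec:stat}

By~\eqref{eq:E1}, $\eig_1(\bHhat_{SS})\ge(1-\kappa)C_{\min}>0$, so $\tw$ is well defined. Put $\Delta=\tw-w^*$ and $\bg=\frac{2}{n\lambda_n}\bX^\T(\be-\bX\Delta)$. Stationarity means $\bg\in\partial\|\tw\|_1$. On the coordinates in $S$ this holds by the definition of $\tw$, so it remains to bound $\bg_{S^c}$. We collect all sampling errors in one vector:
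\begin{equation}\label{eq:xi}
\tfrac{\lambda_n}2\bg=\xi-\bH\Delta,\qquad\text{where}\quad\xi=\tfrac1n\bX^\T\be-(\bHhat-\bH)\Delta .
\end{equation}
The population version of $\Delta$ is the non-random minimizer $\bar\Delta$ of $u^\T\bH u+\lambda_n\|w^*+u\|_1$ subject to $u_{S^c}=0$. It satisfies $\frac{\lambda_n}2\bar\bg_S=-\bH_{SS}\bar\Delta_S$ for some $\bar\bg_S\in\partial\|w^*_S+\bar\Delta_S\|_1$. Let $v=\Delta-\bar\Delta$. Subgradients are monotone, so $0\le\frac{\lambda_n}2v_S^\T(\bg_S-\bar\bg_S)=v^\T\xi-v^\T\bH v$. Assumption~\ref{as:pd} now gives
\begin{equation}\label{eq:errors}
\|\bar\Delta\|_2\le\frac{\sqrt s\,\lambda_n}{2C_{\min}},\qquad\|v\|_2\le\frac{\sqrt s\,\|\xi\|_\infty}{C_{\min}} .
\end{equation}

\begin{lemma}\label{lem:stat}
We have $\|\xi\|_\infty\le14\rho\sigma_e\delta+\kappa\lambda_n\le\alpha\lambda_n/8$ and $\|\bg_{S^c}\|_\infty\le1-\alpha/2$.
\end{lemma}
\begin{proof}
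By~\eqref{eq:E1} and~\eqref{eq:errors},
\[
\|\xi\|_\infty\le12\rho\sigma_e\delta+12\rho^2\delta\|\Delta\|_1\le12\rho\sigma_e\delta+\kappa\big(\tfrac{\lambda_n}2+\|\xi\|_\infty\big).
\]
The first claim follows because $\kappa\le\alpha/64$ and $\rho\sigma_e\delta\le\alpha\lambda_n/128$. Eliminating $\Delta_S$ from~\eqref{eq:xi} gives
\[
\bg_{S^c}=\tfrac2{\lambda_n}\xi_{S^c}+\bH_{S^cS}\bH_{SS}^{-1}\big(\bg_S-\tfrac2{\lambda_n}\xi_S\big).
\]
By Assumption~\ref{as:mi}, $\|\bg_{S^c}\|_\infty\le\frac\alpha4+(1-\alpha)(1+\frac\alpha4)\le1-\frac\alpha2$.
\end{proof}

\subsection{Verifying Complementary Slackness and Dual Feasibility}
\label{sec:dual}

At the witness, the weights in~\eqref{eq:sos} are the margins $m_i=z_i^*(y_i-X_i^\T\tw)=\gamma+\epsilon_i-A_i^\T\bar\Delta-A_i^\T v$.

\begin{lemma}\label{lem:margin}
With high probability, $m_i>0$ for all $i$.
\end{lemma}
\begin{proof}
The vector $\bar\Delta$ is not random, and $\rho\|\bar\Delta\|_2\le\gamma/(16\sqrt{\log n})$ by~\eqref{eq:errors} and~\eqref{eq:side}. So~\eqref{eq:subg} gives $\|\bX\bar\Delta\|_\infty\le\gamma/4$ with high probability. By~\eqref{eq:E2}, \eqref{eq:errors} and Lemma~\ref{lem:stat}, followed by~\eqref{eq:side} and~\eqref{eq:kappa},
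\[
\|\bX v\|_\infty\le\frac{Bs}{C_{\min}}(14\rho\sigma_e\delta+\kappa\lambda_n)\le\frac72\kappa k+\frac38\kappa\sqrt s\,\gamma<\frac\gamma4 .
\]
Since $|\epsilon_i|\le\gamma/2$, the claim follows.
\end{proof}

By~\eqref{eq:sos}, $\Lambda$ is positive semidefinite and its kernel is spanned by $\zeta^*$. Hence $\inner{\Lambda}{\bZ^*}=0$ and $\eig_2(\Lambda)>0$. This proves Theorem~\ref{thm:main}(a). Positive margins also give $F(\tw)=G(\tw)$, by~\eqref{eq:G}.

\subsection{Global Optimality and Uniqueness of the Solution}
\label{sec:global}

Let $R=\gamma/(2B)$. Within $\ell_1$-distance $R$ of $w^*$, changing labels saves less than the penalty charges for leaving the support.

\begin{lemma}\label{lem:near}
With high probability, $F(w)>F(\tw)$ for all $w\ne\tw$ with $\|w-w^*\|_1\le R$.
\end{lemma}
\begin{proof}
For $\theta=B/\rho^2$ we have $\E\exp(\theta(|\bX_{ij}|-B)_+)\le1+2\exp(-B^2/2\rho^2)\le1+1/n$. By Markov's inequality and a union bound, with high probability $\sum_i(|\bX_{ij}|-B)_+\le\log(nd)/\theta$ for all $j$. For $j\in S$ this sum is zero by~\eqref{eq:E2}. If $\|u\|_1\le R$, then $t_i-\epsilon_i-\gamma\le\sum_j|u_j|(|\bX_{ij}|-B)$, so~\eqref{eq:G} gives
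\[
G(w)-F(w)\le\frac{4\gamma\delta^2}{\theta}\|w_{S^c}\|_1=\frac{4\gamma\delta}{3k}\,\rho\sigma_e\delta\,\|w_{S^c}\|_1\le\frac{\alpha\lambda_n}4\|w_{S^c}\|_1,
\]
as we may assume $\delta\le24k/\gamma$. Expanding the square and using $\bg^\T\tw=\|\tw\|_1$, we get
\[
G(w)-G(\tw)=\tfrac1n\|\bX(w-\tw)\|_2^2+\lambda_n(\|w\|_1-\bg^\T w).
\]
The last term is at least $\frac{\alpha\lambda_n}2\|w_{S^c}\|_1$ by Lemma~\ref{lem:stat}. Thus $F(w)-F(\tw)\ge\frac1n\|\bX(w-\tw)\|_2^2+\frac{\alpha\lambda_n}4\|w_{S^c}\|_1$. This is positive for $w\neq\tw$ because $\bHhat_{SS}\succ0$.
\end{proof}

Farther away, we remove the labels from the loss altogether. Define the $1$-Lipschitz \emph{fold}
\[
\chi(t)=\begin{cases}t,&t\le\gamma/2,\\ \gamma-t,&\gamma/2\le t\le3\gamma/2,\\ t-2\gamma,&t\ge3\gamma/2.\end{cases}
\]
Since $|\epsilon_i|\le\gamma/2$, it sends both $\epsilon_i$ and $\epsilon_i+2\gamma$ to $\epsilon_i$. Therefore
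\begin{equation}\label{eq:fold}
\min\big\{|t_i-\epsilon_i|,\ |t_i-\epsilon_i-2\gamma|\big\}\ge|\chi(t_i)-\epsilon_i| .
\end{equation}
The right side is an ordinary regression residual, to which the usual basic inequality for the LASSO applies.

\begin{lemma}\label{lem:far}
Under the hypotheses of Theorem~\ref{thm:main}(b), with high probability $F(w)>F(\tw)$ for all $w$ with $\|w-w^*\|_1>R$.
\end{lemma}
\begin{proof}
Let $Q=\frac1n\sum_i(t_i)_-$. Since $|\chi(t)|\ge t_-$, we have $\frac1n\sum_i\chi(t_i)^2\ge Q^2$. Also $F(\tw)=G(\tw)\le G(w^*)$. Squaring~\eqref{eq:fold} and inserting it in~\eqref{eq:F} yields
\begin{equation}\label{eq:basic}
F(w)-F(\tw)\ge Q^2-\frac2n\sum_i\epsilon_i\chi(t_i)+\lambda_n\big(\|u_{S^c}\|_1-\|u_S\|_1\big).
\end{equation}

\emph{The noise term.} We have $\E[\epsilon\chi(A^\T u)]=0$, since $e$ is centered and independent of $(X,z^*)$. Apply Lemma~\ref{lem:dev} with $\eta=\epsilon$, $f=\chi$ and $r=2R,4R,\dots,2^nR$. With high probability,
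\begin{equation}\label{eq:noise}
\frac2n\sum_i\epsilon_i\chi(t_i)\le48\rho\sigma_e\delta\|u\|_1\le\frac38\alpha\lambda_n\|u\|_1
\end{equation}
whenever $R<\|u\|_1\le2^nR$. For $\|u\|_1>2^nR$, the bound follows from~\eqref{eq:E1}, because $|\epsilon_i(\chi(t_i)-t_i)|\le\gamma^2\le12\rho\sigma_e\delta\,2^nR$ for large $n$.

\emph{The penalty term.} Let $V=(1+\frac\alpha2)\sign(u_S)^\T\bH_{SS}^{-1}X_S$. By Assumption~\ref{as:mi},
\[
\E[V\,X^\T u]\ge(1+\tfrac\alpha2)\big(\|u_S\|_1-(1-\alpha)\|u_{S^c}\|_1\big)\ge\|u_S\|_1-\|u_{S^c}\|_1+\tfrac\alpha2\|u\|_1 .
\]
The variable $V$ is $\nu$-sub-Gaussian with $\nu=2\rho\sqrt s/C_{\min}$. Put $K=2\nu\sqrt{\log(64\nu\rho/\alpha)}$, so that $K^2\le Cs\log(2s)$ for a constant $C$. Integrating the tail bound in~\eqref{eq:subg} gives $\E(|V|-K)_+^2\le4\nu^2\exp(-K^2/2\nu^2)=(\alpha/32\rho)^2$. By $|V|\le K+(|V|-K)_+$ and Cauchy--Schwarz,
\[
\E[V\,X^\T u]\le K\,\E|X^\T u|+\tfrac\alpha{32}\|u\|_1 .
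\]
Now use $\E A=0$, and then Lemma~\ref{lem:dev} with $\eta=-1$ and the positively homogeneous $f(t)=t_-$. With high probability, for all $u$,
\[
\E|X^\T u|=2\,\E(A^\T u)_-\le2Q+24\rho\delta\|u\|_1 .
\]
We may assume $24K\rho\delta\le\alpha/32$. The last three displays then give
\begin{equation}\label{eq:penalty}
\|u_{S^c}\|_1-\|u_S\|_1\ge\tfrac7{16}\alpha\|u\|_1-2KQ .
\end{equation}

Substituting~\eqref{eq:noise} and~\eqref{eq:penalty} into~\eqref{eq:basic},
\[
F(w)-F(\tw)\ge Q^2-2K\lambda_nQ+\frac{\alpha\lambda_n}{16}\|u\|_1>\lambda_n\Big(\frac{\alpha R}{16}-K^2\lambda_n\Big).
\]
The right side is nonnegative if we take $\tau_1=\alpha\gamma/(96\rho C)$.
\end{proof}

By Lemmas~\ref{lem:near} and~\ref{lem:far}, $\tw$ is the unique minimizer of $F$. By Lemmas~\ref{lem:algebra}(i) and~\ref{lem:margin}, the only optimal matrix at $\tw$ is $\bZ^*$, and the only optimal label vector is $\bz^*$. This proves Theorem~\ref{thm:main}(b). \qed

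\medskip
Since~\eqref{eq:errors} and Lemma~\ref{lem:stat} give $\|\Delta\|_2\le\frac58\lambda_n\sqrt s/C_{\min}$, we also obtain the recovery statement.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(b), with probability $1-\calO(1/n)$ the solution of~\eqref{eq:relax} recovers every hidden label, and its regression vector vanishes outside $S$. If moreover $\min_{j\in S}|w_j^*|\ge\lambda_n\sqrt s/C_{\min}$, that vector has the same support and signs as $w^*$.
\end{corollary}

\section{Necessity of the Side Conditions}
\label{sec:necessity}

Theorem~\ref{thm:main} departs from the printed statement in five places. The next proposition, proved in Appendix~\ref{app:examples}, gives a counterexample for each.

\begin{proposition}\label{prop:examples}
For each item below there are models satisfying Assumptions~\ref{as:pd} and~\ref{as:mi}, with fixed $C_{\min},\alpha,\rho,k,\gamma$ and with $n/(s^3\log d)\to\infty$, in which the stated failure has probability tending to one.
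\begin{enumerate}[noitemsep]
\item Stationarity fails if $\lambda_n=o(\sigma_e/\sqrt n)$, in particular at the printed value $\frac{128\rho k}\alpha\frac{\sqrt{\log d}}n$.
\item Dual feasibility fails if $\lambda_n\sqrt{\log n}\to\infty$.
\item Dual feasibility fails for every choice of $\lambda_n$ if $\gamma<\sqrt2\,k$.
\item The witness is not optimal, although every hypothesis of Theorem~\ref{thm:main}(b) holds except $\E(z^*X)=0$.
\item The witness is not optimal at $\lambda_n=64/s$, although~\eqref{eq:side} holds and $\E(X\mid z^*)=0$.
\end{enumerate}
\end{proposition}

In the last two cases the witness is a KKT point by Theorem~\ref{thm:main}(a). Item~5 shows that global optimality really needs a smaller $\lambda_n$ than the KKT conditions do, and that the bound in Theorem~\ref{thm:main}(b) is sharp up to logarithmic factors. Since KKT points need not be optimal, we make no claim that a local algorithm finds the minimizer.

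\appendix

\section{Proof of Lemma~\ref{lem:dev}}
\label{app:deviation}

Let $\varsigma_1,\dots,\varsigma_n$ be independent fair signs. We use the one-sided contraction principle \cite[inequality (4.20) in the proof of Theorem~4.12]{LT91}: if $T\subset\real^n$ is bounded, each $\varphi_i$ is $1$-Lipschitz with $\varphi_i(0)=0$, and $\Phi$ is convex and increasing, then
\[
\E\,\Phi\Big(\sup_{t\in T}\sum_i\varsigma_i\varphi_i(t_i)\Big)\le\E\,\Phi\Big(\sup_{t\in T}\sum_i\varsigma_it_i\Big).
\]
Rescale so that $\rho=\nu=r=1$. If $Y$ is a coordinate of $\eta A$, then $\E\exp(|Y|/4)\le\sqrt2$ by~\eqref{eq:subg} and the AM--GM inequality. For $0\le\theta\le1/4$, comparing power series gives
\[
\E\cosh(\theta Y)\le1+16\theta^2\,\E[\cosh(Y/4)-1]\le1+8(\sqrt2-1)\theta^2\le\exp(4\theta^2).
\]
Let $W$ be the supremum over $\|u\|_1\le1$ of the difference in the lemma. Symmetrize, and then apply contraction conditionally on the data, with $\varphi_i(t)=\eta_if(t/\eta_i)$ (and $\varphi_i=0$ if $\eta_i=0$):
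\[
\E\exp\Big(\frac{\theta nW}2\Big)\le\E\exp\Big(\theta\sup_{\|u\|_1\le1}\sum_i\varsigma_i\eta_if(A_i^\T u)\Big)\le\E\exp\Big(\theta\Big\|\sum_i\varsigma_i\eta_iA_i\Big\|_\infty\Big)\le2d\exp(4n\theta^2).
\]
Markov's inequality with $\theta=3\delta/4$ gives $\prob(W>12\delta)\le2d\exp(-\frac94n\delta^2)\le2/(n^2d)$. \qed

\section{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

Throughout, $e\sim N(0,\sigma_e^2)$, $C_{\min}=\alpha=1$, and statements about the sample hold with probability tending to one. By~\eqref{eq:sos}, a single negative margin violates dual feasibility. In items 1--3, let $X\sim N(0,\bI_2)$ and $w^*=(1,0)$, let $z^*$ be an independent fair sign, and let $n\to\infty$. The margins are then $m_i=\gamma+\epsilon_i-A_{i1}\Delta_1$.

\paragraph{Item 1.} The residual $\be-\bX\Delta$ is independent of the second column of $\bX$. Its norm is at least the distance from $\be$ to the span of the first column, which is $(1+o(1))\sigma_e\sqrt n$. Given the residual, $\bg_2$ is thus a centered Gaussian with standard deviation at least $\sigma_e/(\sqrt n\lambda_n)\to\infty$. Hence $|\bg_2|>1$.

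\paragraph{Item 2.} The soft-thresholding formula for $\tw_1$ gives $\Delta_1\le-\min(1,\lambda_n/3)$. Some sample has $\epsilon_i\le0$ and $A_{i1}\le-\sqrt{\log n}$, and its margin is negative.

\paragraph{Item 3.} Here $n\,\prob(\epsilon<-\gamma)=n^{1-\gamma^2/2k^2+o(1)}\to\infty$. So there are samples with $\epsilon_i<-\gamma$ and with either sign of $A_{i1}$. Whatever $\Delta_1$ is, one of them has a negative margin.

\paragraph{Item 4.} Let $X$ be uniform on $\{-1,1\}^2$, let $z^*$ be its first coordinate, and take $w^*=(-2\gamma,0)$, $\gamma=4k$ and $\lambda_n=128\sigma_e\delta$. Then $y=-\gamma z^*+e$, so $F(0)\le\frac1n\|\be\|_2^2$. On the other hand,
\[
G(\tw)\ge\tfrac1n\|\be\|_2^2-(\tfrac1n\be^\T\bz^*)^2+\lambda_n|\tw_1| .
\]
Since $\tw_1\to-2\gamma$ and $(\frac1n\be^\T\bz^*)^2=o(\lambda_n)$, the value $G(\tw)$ of the witness exceeds $F(0)$.

\paragraph{Item 5.} Let $s\to\infty$, $d=s+2$, $n=s^4$, $\gamma=1$, $k=1/4$ and $w^*=(\mathbf1_s,0,0)$. Let $A_S\sim N(0,\bI_s)$, $N=\mathbf1^\T A_S/\sqrt s$ and $q=8/\sqrt s$. Choose $c$ with $\E(N\mid N<c)=-1$. Let $\omega$ be the indicator of $\{N<c\}$ times an independent Bernoulli variable, chosen so that $\E\omega=q$. Then $U=\omega-q+qN$ is centered and uncorrelated with $A_S$. With an independent $N'\sim N(0,1)$ and an independent fair sign $z^*$, put
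\[
A=(A_S,\ N'+U,\ N'),\qquad X=z^*A .
\]
Then $\bH_{SS}=\bI$, $\bH_{S^cS}=0$ and $\E(X\mid z^*)=0$. We may take $\rho=3$, because $A$ is a Gaussian vector with covariance at most $4\bI$, plus the bounded term $\omega-q$ in one coordinate. The value $\lambda_n=64/s$ satisfies~\eqref{eq:side} for large $s$.

For $u$ supported on $S$ we have $\|w^*+u\|_1\ge s+\mathbf1^\T u_S$. Minimizing the resulting quadratic gives
\[
G(\tw)-G(w^*)\ge-\frac{\|\lambda_n\mathbf1_s-\frac2n(\bX^\T\be)_S\|_2^2}{4\,\eig_1(\bHhat_{SS})}=-\frac{1024+o(1)}s .
\]
Now take $u=(-\frac{\lambda_n}2\mathbf1_s,\,2,\,-2)$, and use the second entry of the minimum in~\eqref{eq:F} when $\omega_i=1$ and the first otherwise. Since $t_i-2\omega_i=-16(N_i+1)/\sqrt s$,
\[
F(w^*+u)-G(w^*)\le\frac{512+o(1)}s+\lambda_n\Big(4-\frac{s\lambda_n}2\Big)=-\frac{1280+o(1)}s .
\]
Hence $F(w^*+u)<G(\tw)$. \qed

\end{document}
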